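\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ch}{Ch}

\title{The number of coalition values needed to approximate\\ solution concepts of $k$-monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An incomplete cooperative game lists the values of only some coalitions. We ask how many coalitions, chosen before any value is seen, must be listed to determine a solution concept up to a fraction $\eps$ of the total excess in the worst case. The underlying game is assumed to be $k$-monotone, a condition that ranges from convexity to positivity.

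For $n$ players and fixed $\eps<1/12$, three standard solution concepts behave in three different ways. The core needs $2^{\Theta(\sqrt n+n/k)}$ values, except that our upper bound loses a factor $2^{O(\log^* n)}$ in the exponent when $k$ is within a factor $O(\log n)$ of $\sqrt n$. For the Shapley value, polynomially many values suffice once $k$ exceeds a constant depending on $\eps$. The nucleolus needs $2^{\Theta(n)}$ values for every $k$. Indeed, for $n\ge500$, two positive games can differ on a single coalition and have nucleoli a twelfth of the total excess apart. The main tool is an extension of approximate inclusion--exclusion from probability measures to $k$-monotone games.
\end{abstract}

\section{Introduction}
A cooperative game has exponentially many values, and in practice few of them can be measured. Incomplete games describe this situation by the set of all games from a given class that agree with the measurements~\cite{MI,CBHH}. \v{C}ern\'y~\cite{Cerny} proposed to approximate a solution concept by its \emph{weak solution}, the union of the solutions of all these games. He studied the case where only the singletons and the grand coalition are known, and raised three broader questions. How should the strength of an approximation be measured? How does it depend on the known coalitions? Where in the hierarchy of $k$-monotone games does the behaviour of convex games turn into that of positive games?

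We measure the strength by the largest share of the total excess that has to be redistributed to turn a point of the weak solution into a true solution. Our main result concerns the core. For error $\eps\le 1/4$, the least number of coalitions fixed in advance is exponential in
\[
\min\Bigl\{n,\ \sqrt{n\log(1/\eps)}+\frac nk\log(1/\eps)\Bigr\}.
\]
The exponent is determined up to an absolute constant, unless $k$ is within a factor $O(\log n)$ of $\sqrt{n\log(1/\eps)}$. In that window it is determined up to a factor $2^{O(\log^*n)}$. For fixed $\eps$, therefore, $2^{o(n)}$ values suffice exactly when $k\to\infty$, and the change from convex to positive behaviour ends near $k=\sqrt n$. The Shapley value needs only $n^{O(\log(1/\eps))}$ values once $k$ is a large enough multiple of $\log(1/\eps)$. For error below $1/12$ and $n\ge500$, the nucleolus needs the value of \emph{every} coalition of at least $7n/8$ players, even for positive games. This single point of the core thus needs far more information than the whole core.

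Later work on incomplete games treats other special families of coalitions~\cite{CG}, or gives algorithms that choose which values to reveal under a prior distribution~\cite{USCC,CSUC}. Query bounds are known for relative approximation of the Shapley value of convex games~\cite{LSWW}, for exact Shapley values under bounded interaction order~\cite{UM}, and for multiplicative approximation of submodular functions~\cite{GHIM}.

The closest earlier results concern probability measures, which correspond to positive games. Approximate inclusion--exclusion~\cite{LN,KLS} shows, in our language, that coalitions omitting about $\sqrt n$ players approximately determine a positive game. The same exponent governs the approximate rank of the disjointness matrix~\cite{Razborov,AA}. A polynomial bound for the Shapley value of positive games follows from approximately min-wise independent permutations~\cite{BCFM,Indyk}. These upper bounds average a pointwise estimate against nonnegative dividends. Dividends of a $k$-monotone game can be negative, so we need different arguments.

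Section~\ref{sec:complete} recalls complete games. Section~\ref{sec:incomplete} studies how far apart two $k$-monotone extensions of an incomplete game can be. Section~\ref{sec:approx} contains the results on solution concepts, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Complete cooperative games}\label{sec:complete}
We refer to~\cite{Grabisch} for background. Throughout, $\log$ has base $2$, $\log^*$ is the iterated logarithm, and implied constants are absolute unless stated otherwise. We write $i$ for $\{i\}$ and $x(S)$ for $\sum_{i\in S}x_i$. The Chebyshev polynomial of degree $m$ is $\Ch_m$.

A \emph{cooperative game} on $N=\{1,\dots,n\}$, where $n\ge3$, is a function $v\colon2^N\to\R$ with $v(\emptyset)=0$. Its \emph{dividends} $d_v(T)$ are defined by $v(S)=\sum_{T\subseteq S}d_v(T)$. The class $P^n$ of \emph{positive} games consists of the games with nonnegative dividends.

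\begin{definition}
Let $2\le k\le\infty$. A game $v$ is \emph{$k$-monotone} if
\[
\sum_{Q\subseteq T}(-1)^{|T\setminus Q|}v(S\cup Q)\ge0
\qquad\text{whenever } S\cap T=\emptyset\text{ and }2\le|T|\le k.
\]
The class of these games is denoted by $M_k^n$.
\end{definition}
The games in $M_2^n$ are the \emph{convex} games. For $k\ge n$, the games in $M_k^n$ are the sums of a positive game and an additive game.

\subsection{Solution concepts and payoff vectors}
For an ordering $\sigma$ of $N$, the \emph{marginal vector} $m^v_\sigma$ pays $v(S\cup i)-v(S)$ to player $i$, where $S$ is the set of predecessors of $i$. The \emph{Shapley value} $\phi(v)$ is the average of the marginal vectors, and the \emph{Weber set} is their convex hull. A vector $x$ is \emph{efficient} if $x(N)=v(N)$. The \emph{core} $\Core(v)$ consists of the efficient vectors with $x(S)\ge v(S)$ for all $S$.

The \emph{nucleolus} $\eta(v)$ lexicographically minimises the non-increasingly ordered excesses $v(S)-x(S)$ over efficient vectors with $x_i\ge v(i)$. Let $s_{ij}(x)$ be the largest excess of a coalition containing $i$ but not $j$. The \emph{prekernel} consists of the efficient vectors with $s_{ij}(x)=s_{ji}(x)$ for all $i\ne j$.

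\begin{theorem}[\cite{Shapley,MPS}]\label{thm:convex}
The core of a convex game equals its Weber set. The prekernel and the kernel of a convex game consist of the nucleolus alone, which lies in the core.
\end{theorem}
All our games are convex. Hence our results on the core also hold for the Weber set, and those on the nucleolus also hold for the (pre)kernel.

The distance between payoff vectors is $\dist(x,y)=\frac12\sum_i|x_i-y_i|$. If $x(N)=y(N)$, it is the amount that must change hands:
\begin{equation}\label{eq:dist}
\dist(x,y)=\sum_i(y_i-x_i)_+=\max_{z\in[0,1]^N}z\cdot(y-x).
\end{equation}

\section{Incomplete cooperative games}\label{sec:incomplete}
\begin{definition}
An \emph{incomplete game} $(N,\K,v)$ specifies $v(S)$ for the coalitions $S$ in a family $\K\subseteq2^N$. We always assume that $\K$ contains $\K_{\min}=\{\emptyset,N\}\cup\{\{i\}\mid i\in N\}$. For a class $C$, a \emph{$C$-extension} is a game in $C$ that agrees with $v$ on $\K$. The set of $C$-extensions is $C(v)$.
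\end{definition}
All extensions have the same \emph{total excess} $\Delta=v(N)-\sum_iv(i)$. If $\Delta=0$, the only possible convex extension is additive. Otherwise we may subtract the singleton values and rescale, since our solution concepts commute with both operations. The resulting games are \emph{normalised}: $v(i)=0$ and $\Delta=1$. The classes $P^n$ and $M^n_\infty$ have the same normalised games.

It is convenient to describe a game by the effect of removing players. For a function $g\colon2^U\to\R$, put
\[
E_Bg(A)=g(A\cup B),\qquad D_u=I-E_u,\qquad D_T=\prod_{u\in T}D_u.
\]
These operators commute, and $D_u^2=D_u$. Call $g$ \emph{$k$-decreasing} if $D_Tg\ge0$ for all $|T|\le k$, including $T=\emptyset$. Let $\G_k(U)$ be the set of such functions with $g(\emptyset)=1$; they take values in $[0,1]$. Normalised convex games are monotone. Thus a normalised game $w$ is $k$-monotone if and only if $A\mapsto w(N\setminus A)$ lies in $\G_k(N)$.

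We use three elementary facts.
\begin{enumerate}
\item[(F1)] If $g$ is $k$-decreasing and $B_1,\dots,B_b\subseteq U$, then $J\mapsto g(\bigcup_{j\in J}B_j)$ is $k$-decreasing. Indeed, $I-E_B$ telescopes into a sum of operators $E_{B'}D_u$.
\item[(F2)] If $k\ge|U|$, then $\G_k(U)$ consists of the functions $g(A)=\Pr(X\cap A=\emptyset)$, where $X$ is a random subset of $U$. Expanding $I=\prod_u(D_u+E_u)$ gives the law $\Pr(X=T)=D_Tg(U\setminus T)$.
\item[(F3)] The \emph{diagonal} of $g$ is the polynomial
\[
h(p)=\sum_{A\subseteq U}g(A)p^{|A|}(1-p)^{|U\setminus A|}=\Bigl(\prod_{u\in U}(I-pD_u)\,g\Bigr)(\emptyset).
\]
If $g$ is $k$-decreasing, then $(-1)^jh^{(j)}\ge0$ on $[0,1]$ for $j\le k$. This follows by differentiating the product, since $I-pD_u$ preserves nonnegativity.
\end{enumerate}

\subsection{Sets of $k$-monotone extensions}
The first lemma is an approximate inclusion--exclusion principle for $k$-decreasing functions. We write $\bar g(a)$ for the average of $g$ over the sets of size $a$.

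\begin{lemma}\label{lem:extrapolate}
Let $|U|=r$, and let $\ell,m$ be positive integers. Suppose that
\[
k\ge3\ell m\qquad\text{and}\qquad d\ge2000(\ell m+r/m).
\]
If $g_1,g_2\in\G_k(U)$ satisfy $|\bar g_1(a)-\bar g_2(a)|\le e^{-d}$ for all $a\le\min\{d,r\}$, then $|g_1(U)-g_2(U)|\le2^{-\ell}$.
\end{lemma}
\begin{proof}
If $m\le2000$, then $d\ge r$ and the hypothesis for $a=r$ suffices. Assume $m>2000$, and put $q=2\ell m$ and $\delta=64/m<1/30$. Let $h$ be the diagonal of some $g\in\G_k(U)$. We recover $h(1)=g(U)$ from the behaviour of $h$ near $0$.

\emph{Step 1: a positive representation of the Taylor remainder.} Write $p=1-e^{-t}$ and $b=(-1)^\ell h^{(\ell)}$. Taylor's formula gives, for $t>0$,
\begin{equation}\label{eq:taylor}
h(1)=Q(t)+(-1)^\ell G(t),
\end{equation}
where
\[
Q(t)=\sum_{j<\ell}\frac{(1-p)^j}{j!}h^{(j)}(p),\qquad
G(t)=\int_p^1\frac{(1-y)^{\ell-1}}{(\ell-1)!}\,b(y)\,dy.
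\]
Expand $h(0)=1$ around $p$ up to order $\ell$. By (F3), all terms and the remainder are nonnegative, so $p^\ell b(p)/\ell!\le1$. As $b$ is non-increasing,
\begin{equation}\label{eq:G}
0\le G(t)\le\Bigl(\frac{1-p}{p}\Bigr)^\ell=(e^t-1)^{-\ell}\le t^{-\ell}.
\end{equation}
We have $-G'(t)=e^{-\ell t}b(p)/(\ell-1)!$. By induction on $j\ge1$, the function $(-1)^jG^{(j)}(t)$ is a nonnegative combination of the terms $e^{-(\ell+a)t}(-1)^ab^{(a)}(p)$ with $0\le a<j$. Since $\ell+q\le k$, it is nonnegative for $j\le q+1$. Moreover, $G$ and its derivatives decay exponentially. Repeated integration by parts gives Williamson's representation~\cite{Williamson}
\begin{equation}\label{eq:will}
G(t)=\int_t^\infty(1-t/s)^q\,d\nu(s),\qquad d\nu(s)=\frac{s^q}{q!}|G^{(q+1)}(s)|\,ds.
\end{equation}
Fix $s>0$ and apply \eqref{eq:G} and \eqref{eq:will} at $t=s/(2m)$. Since $(1-\frac1{2m})^q\ge4^{-\ell}$, we obtain
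\begin{equation}\label{eq:tail}
\nu([s,\infty))\le(8m/s)^\ell.
\end{equation}

\emph{Step 2: a functional that nearly removes the remainder.} Consider the polynomial
\[
\Pi(y)=\left(\frac{1-\Ch_m(1-2y)}{2m^2y}\right)^{2\ell}
=\sum_{i=0}^q\beta_i\binom qi y^i(1-y)^{q-i}.
\]
For $y=\sin^2\theta$, the fraction equals $\sin^2(m\theta)/(m\sin\theta)^2$. Hence $\beta_0=\Pi(0)=1$, and $0\le\Pi(y)\le\min\{1,(m^2y)^{-2\ell}\}$ on $(0,1]$.

The roots of $\Ch_m(1-2y)$ are positive, so the absolute values of its coefficients sum to $\Ch_m(3)\le6^m$. Writing $\Pi(y)=\sum_j\alpha_jy^j$, we get $\sum_j|\alpha_j|\le6^q$. As $\beta_i=\sum_{j\le i}\alpha_j\binom ij/\binom qj$, also $|\beta_i|\le6^q$. Define
\[
\Phi(f)=\sum_{i=0}^q\beta_i\frac{(-\delta)^i}{i!}f^{(i)}(\delta).
\]
Then $\Phi(1)=1$, and differentiating \eqref{eq:will} gives $\Phi(G)=\int_\delta^\infty\Pi(\delta/s)\,d\nu(s)$. By \eqref{eq:tail},
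\[
0\le\Phi(G)\le\int\min\Bigl\{1,\Bigl(\frac s{64m}\Bigr)^{2\ell}\Bigr\}d\nu(s)
=\int_0^1\nu\bigl([64m\lambda^{1/(2\ell)},\infty)\bigr)\,d\lambda
\le2\cdot8^{-\ell}.
\]
Let $h_i,Q_i$ correspond to $g_i$. Applying $\Phi$ to \eqref{eq:taylor} for both functions yields
\begin{equation}\label{eq:reduce}
|g_1(U)-g_2(U)|\le|\Phi(Q_1-Q_2)|+2^{-\ell-1}.
\end{equation}

\emph{Step 3: the known values control the rest.} We have $|\bar g_1(a)-\bar g_2(a)|\le e^{a-d}$ for every $a$. For complex $|z|\le5\delta$, it follows that
\[
|h_1(z)-h_2(z)|\le e^{-d}(e|z|+|1-z|)^r\le e^{-d+20\delta r}\le\omega,
\qquad \omega:=e^{-2000\ell m}.
\]
For complex $t$ with $|t-\delta|\le2\delta$, we have $|p|\le4\delta$ and $|1-p|\le2$. Cauchy's estimate on the circle of radius $\delta$ around $p$ gives
\[
|Q_1(t)-Q_2(t)|\le\omega\sum_{j<\ell}(2/\delta)^j\le m^\ell\omega\le2^q\omega.
\]
Cauchy's estimate on the circle of radius $2\delta$ around $\delta$ now gives
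\[
|\Phi(Q_1-Q_2)|\le6^q\sum_i2^{-i}\,2^q\omega\le2\cdot12^q\omega\le2^{-\ell-1}.
\]
Together with \eqref{eq:reduce}, this proves the lemma.
\end{proof}

We next reduce the number of sets that are used. For real $r\ge1$, let $\mu_k(r,\ell)$ be the least $\mu\ge0$ with the following property. Every $U$ with $|U|\le r$ has a family of at most $2^\mu$ subsets such that any two functions in $\G_k(U)$ that agree on the family differ by at most $2^{-\ell}$ everywhere. This quantity is non-decreasing in $r$ and $\ell$.

\begin{lemma}\label{lem:families}
Let $\ell,m$ be positive integers. Then
\begin{enumerate}
\item $\mu_k(r,\ell)\le r$;
\item $\mu_k(r,\ell)=O(\sqrt{r\ell})$ if $k\ge r$;
\item $\mu_k(r,\ell)\le4000\ell m\log m+\mu_k(8000r/m,\,8000\ell m)$ if $3\ell m\le k$ and $\ell m^2\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, take all subsets.

For part 2, we may assume $k=\infty$ and $\ell\le r$. Put $m=\lceil\sqrt{r/\ell}\rceil$ and $d=\lceil2000(\ell m+r/m)\rceil=O(\sqrt{r\ell})$. For each $a\le\min\{d,|U|\}$, sample $O(re^{2d})$ independent uniform $a$-subsets of $U$. By Hoeffding's inequality and a union bound, some outcome has the following property. For every $Y\subseteq U$, the fraction of sampled $a$-sets disjoint from $Y$ is within $e^{-d}/2$ of the fraction among all $a$-sets. Take all subsets of all sampled sets. There are $2^{O(d)}$ of them.

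Suppose that $g_1,g_2$ agree on this family, and fix $R\subseteq U$. By (F2), there are random sets $X_i$ with
\[
f_i(B):=g_i(B\cap R)=\Pr(B\cap X_i\cap R=\emptyset).
\]
Taking $Y=X_i\cap R$ and averaging, we see that the sample mean of $f_i$ is within $e^{-d}/2$ of $\bar f_i(a)$. The sample means of $f_1$ and $f_2$ coincide. Lemma~\ref{lem:extrapolate} applied to $f_1,f_2$ gives $|g_1(R)-g_2(R)|\le2^{-\ell}$.

For part 3, put $b=\ell m^2$ and $d=4000\ell m$. If $m\le4000$, the claim follows from the monotonicity of $\mu_k$. Otherwise $d<b$. Partition $U$ into $b$ possibly empty blocks $B_1,\dots,B_b$ of size at most $2r/b$. There are $\binom bd\le m^d$ choices of $d$ blocks, and each such union has at most $8000r/m$ elements. For each union, take an optimal family for accuracy $2^{-2d}\le e^{-d}$.

Suppose that $g_1,g_2$ agree on all these families, and fix $R\subseteq U$. By (F1), the functions $J\mapsto g_i(R\cap\bigcup_{j\in J}B_j)$ lie in $\G_k(\{1,\dots,b\})$. They differ by at most $e^{-d}$ when $|J|\le d$. Since $d=2000(\ell m+b/m)$, Lemma~\ref{lem:extrapolate} gives $|g_1(R)-g_2(R)|\le2^{-\ell}$.
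\end{proof}

For the converse, we use the known degree of small-error approximations of OR.

\begin{theorem}[\cite{BCWZ}]\label{thm:or}
Let $2^{-r}\le\eps\le1/3$. Every real polynomial that is within $\eps$ of the OR function on $\{0,1\}^r$ has degree $\Omega(\sqrt{r\log(1/\eps)})$.
\end{theorem}

\begin{lemma}\label{lem:pairs}
There is an absolute constant $c_0>0$ with the following property. Let $|R|=r\ge1$, $2\le k\le\infty$ and $L\ge2$. Then there are $g_1,g_2\in\G_k(R)$ with $g_1(R)-g_2(R)>2^{-L}$ that agree on all sets of size at most $c_0\min\{r,\sqrt{rL}+rL/k\}$.
\end{lemma}
\begin{proof}
We give two constructions and use the better one.

By Theorem~\ref{thm:or}, there is a real $d=\Omega(\min\{r,\sqrt{rL}\})$ such that no polynomial of degree at most $d$ is within $2^{-L}$ of the indicator of $\emptyset$ on $2^R$. (For $L>r\ge2$, use the theorem with error $2^{-r}$. The case $r=1$ is immediate.) By linear programming duality, there is $\chi\colon2^R\to\R$ orthogonal to all such polynomials, with $\sum_X|\chi(X)|=1$ and $\chi(\emptyset)>2^{-L}$. The positive and negative parts of $2\chi$ are the laws of random sets $X_1,X_2$. The indicator of $X\cap A=\emptyset$ has degree $|A|$. Thus the functions $g_i(A)=\Pr(X_i\cap A=\emptyset)$ agree for $|A|\le d$, and $g_1(R)-g_2(R)=2\chi(\emptyset)$.

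The second construction is for finite $k$ and gives agreement up to size $\frac1{200}\min\{r,rL/k\}$. If $k<L$, replace $k$ by $\lceil L\rceil\le2L$, which only shrinks $\G_k(R)$. Put $a=L/k\le1$ and $b=100/a$. Let $y_0,\dots,y_k$ be the extremal points of $\Ch_k$, mapped affinely onto $[a,b]$. Lagrange interpolation gives numbers $\gamma_j$ with $f(0)=\sum_j\gamma_jf(y_j)$ for every polynomial $f$ of degree at most $k$. Their signs alternate, so
\[
\sum_j|\gamma_j|=\Ch_k\Bigl(\frac{b+a}{b-a}\Bigr)\le\Bigl(\frac{1+a/10}{1-a/10}\Bigr)^k\le e^{L/4}\le2^{L/2}.
\]
Define
\[
f_1(p)=1+\sum_{\gamma_j<0}|\gamma_j|(1-py_j)_+^k,\qquad
f_2(p)=\sum_{\gamma_j>0}\gamma_j(1-py_j)_+^k.
\]
For $0\le p\le1/b=L/(100k)$, interpolating $y\mapsto(1-py)^k$ shows that $f_1(p)=f_2(p)$. In particular, $f_1(0)=f_2(0)\le2^{L/2}$. Also $f_1(1)\ge1$, while $f_2(1)\le2^{L/2}e^{-L}<1/2$. The derivatives of $f_i$ up to order $k$ alternate in sign, the last one almost everywhere. Hence $g_i(A)=f_i(|A|/r)/f_i(0)$ lies in $\G_k(R)$, and $g_1(R)-g_2(R)>2^{-L/2-1}\ge2^{-L}$.
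\end{proof}

\section{Approximations of solution concepts}\label{sec:approx}
Following~\cite{Cerny}, the \emph{weak solution} of $(N,\K,v)$ for a solution concept $\Sol$ and a class $C$ is
\[
\cup\Sol(C,\K)(v)=\bigcup_{w\in C(v)}\Sol(w).
\]
It contains the solution of the underlying game. We measure how much more it can contain.

\begin{definition}
The \emph{error} $\err(\Sol,C,\K)$ is the least $\eps$ such that, for every incomplete game $(N,\K,v)$ and every $w\in C(v)$, each point of $\cup\Sol(C,\K)(v)$ is within distance $\eps\Delta$ of $\Sol(w)$. We write $\kappa(\Sol,C,\eps)$ for the least size of a family $\K$ with error at most $\eps$.
\end{definition}

Table~\ref{tab} summarises the results, which are proved in the rest of this section.

\begin{table}[ht]
\centering
\caption{The number $\kappa$ for fixed $\eps<1/12$; constants here depend on $\eps$. In the entry marked $\dagger$, the upper bound loses a factor $2^{O(\log^*n)}$ in the exponent if $k$ is within a factor $O(\log n)$ of $\sqrt n$.}\label{tab}
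\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
 & Shapley value & nucleolus, (pre)kernel & core, Weber set\\\hline
convex & not treated & $2^{\Theta(n)}$ & $2^{\Theta(n)}$\\\hline
$k$-monotone & $n^{O(1)}$ if $k\ge k_0(\eps)$ & $2^{\Theta(n)}$ & $2^{\Theta(\sqrt n+n/k)}\ \dagger$\\\hline
positive & $n^{O(1)}$ & $2^{\Theta(n)}$ & $2^{\Theta(\sqrt n)}$\\\hline
\end{tabular}
\end{table}

\subsection{The Shapley value}
Call a random ordering \emph{$j$-wise uniform} if the positions of any at most $j$ players have the same joint law as in a uniformly random ordering. Indyk~\cite{Indyk} used Bonferroni inequalities to show that limited independence approximates min-wise independence, which corresponds to positive games. In the next lemma, a decomposition into decreasing functions of lower order replaces the decomposition into dividends.

\begin{lemma}\label{lem:shapley}
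Let $j\ge2$ be even, let $k\ge2j+2$, and let $w\in M_k^n$ be normalised. If $\sigma$ is $j$-wise uniform, then for every player $i$,
\[
\Ex(m^w_\sigma)_i\ge\bigl(1-4(5/6)^j\bigr)\phi_i(w).
\]
\end{lemma}
\begin{proof}
Draw $n$ independent uniform numbers in $[0,1]$, independently of $\sigma$, and assign them to the players in decreasing order along $\sigma$. Any at most $j$ of the resulting labels $\xi_u$ are independent and uniform. Put $U=N\setminus i$ and $f(B)=w(N\setminus B)-w(U\setminus B)$ for $B\subseteq U$. The function $f$ is $(2j+1)$-decreasing, and $(m^w_\sigma)_i=f(A)$ for $A=\{u\mid\xi_u<\xi_i\}$.

Let $D=\sum_{u\in U}D_u$. The operator $e^{-yD}=\prod_u(I-(1-e^{-y})D_u)$ is an average of shifts, and it tends to $E_U$ exponentially fast as $y\to\infty$. Integration by parts gives
\[
f=f(U)+\int_0^\infty f_y\,dy,\qquad f_y=\frac{y^{j-1}}{(j-1)!}D^je^{-yD}f.
\]
Every $f_y$ is $(j+1)$-decreasing. Put
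\[
\pi_y(A)=\sum_{T\subseteq A,\ |T|<j}(-1)^{|T|}D_Tf_y(\emptyset).
\]
Expand $E_A=\prod_{u\in A}(I-D_u)$, and group the subsets of size at least $j$ by their $j$ smallest elements. As $j$ is even, this writes $f_y(A)-\pi_y(A)$ as the sum of $D_Tf_y(\{u\in A\mid u>\max T\})$ over the $j$-subsets $T$ of $A$. Therefore
\begin{equation}\label{eq:bonf}
0\le f_y(A)-\pi_y(A)\le\sum_{T\subseteq A,\ |T|=j}D_Tf_y(\emptyset).
\end{equation}
In particular,
\[
Z:=f(U)+\int_{5\xi_i}^\infty\pi_y(A)\,dy\le f(A).
\]
The variable $Z$ is a sum of terms that each depend on at most $j$ labels. We may therefore compute $\Ex Z$ with fully independent labels, and we do so from now on. Then $\Ex f(A)=\phi_i(w)$, and $\phi_i(w)-\Ex Z=I_1+I_2$, where
\[
I_1=\Ex\int_0^{5\xi_i}f_y(A)\,dy,\qquad
I_2=\Ex\int_{5\xi_i}^\infty\bigl(f_y(A)-\pi_y(A)\bigr)\,dy.
\]

Let $H(t)=(e^{-tD}f)(\emptyset)-f(U)$, $H_a=(-1)^aH^{(a)}$ and $J=\int_0^\infty H$. For $a\le2j+1$, we have $H_a\ge0$ and $\int_0^\infty t^aH_a(t)\,dt=a!\,J$. Given $\xi_i=p$, the mean of $f_y(A)$ is
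\[
\frac{y^{j-1}}{(j-1)!}H_j(y-\ln(1-p))\le\frac{y^{j-1}}{(j-1)!}H_j(y+p).
\]
Integrating first over $p\ge y/5$, we obtain
\[
I_1\le\int_0^\infty\frac{y^{j-1}}{(j-1)!}H_{j-1}(6y/5)\,dy=(5/6)^jJ.
\]
Given $\xi_i=p$, the right side of \eqref{eq:bonf} has mean at most $p^jD^jf_y(\emptyset)/j!$. Hence
\[
I_2\le\int_0^\infty\frac{(y/5)^{j+1}}{(j+1)!}\cdot\frac{y^{j-1}}{(j-1)!}H_{2j}(y)\,dy
=5^{-j-1}\binom{2j}{j+1}J\le(4/5)^jJ.
\]

Finally, let $h$ be the diagonal of $f$, so that $\phi_i(w)=\int_0^1h$ and $J=\int_0^1\frac{h(p)-h(1)}{1-p}\,dp$. Since $h$ is convex, the last integrand is non-increasing, as is $1-p$. Chebyshev's integral inequality gives $J/2\le\int_0^1(h(p)-h(1))\,dp\le\phi_i(w)$. Thus $I_1+I_2\le4(5/6)^j\phi_i(w)$.
\end{proof}

\begin{theorem}\label{thm:shapley}
There is an absolute constant $c$ such that, for $0<\eps\le1/4$ and $k\ge c\log(1/\eps)$,
\[
\kappa(\phi,M_k^n,\eps)\le n^{c\log(1/\eps)}.
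\]
\end{theorem}
\begin{proof}
Let $j=O(\log(1/\eps))$ be the least even integer with $8(5/6)^j\le\eps$. Being $j$-wise uniform is described by at most $n^{2j}$ linear equations on the law of $\sigma$. By Carath\'eodory's theorem, some such law is supported on at most $n^{2j}+1$ orderings. Let $\K$ consist of $\K_{\min}$ and the initial segments of these orderings.

The efficient vector $x=\Ex m^w_\sigma$ is the same for all extensions $w$. By Lemma~\ref{lem:shapley} and \eqref{eq:dist}, we have $\dist(x,\phi(w))\le4(5/6)^j\Delta$. Hence any two points of the weak Shapley value are within $\eps\Delta$ of each other.
\end{proof}

\subsection{The nucleolus and the (pre)kernel}
We use games with a veto player, whose nucleolus was described by Arin and Feltkamp~\cite{AF}. We include a proof of the form that we need.

\begin{lemma}\label{lem:veto}
Let $w$ be a positive game, and let $o$ be a player such that $w(S)=0$ whenever $o\notin S$. Put $w^*(A)=w(N)-w(N\setminus A)$. Suppose that $x\in\R^{N\setminus o}$ satisfies
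\begin{equation}\label{eq:veto}
x_j=\min\{w^*(A)-x(A)\mid j\in A\subseteq N\setminus o\}\qquad\text{for all }j\ne o.
\end{equation}
Then $\eta_j(w)=x_j$ for all $j\ne o$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:convex}, the vector $y=\eta(w)$ is nonnegative and lies in the prekernel. We have $s_{jo}(y)=-y_j$, while $s_{oj}(y)$ is the maximum of $y(A)-w^*(A)$ over $j\in A\subseteq N\setminus o$. So $y$ satisfies \eqref{eq:veto}.

Suppose that $x,y$ are distinct solutions of \eqref{eq:veto}. Among the players with $x_j\ne y_j$, choose one that minimises $\min\{x_j,y_j\}$. By symmetry, assume $x_j<y_j$. Let $A$ attain the minimum for $x_j$. Every $i\in A$ has $x_i\le w^*(A)-x(A)=x_j$, so the choice of $j$ forces $y_i\ge x_i$. Then $y_j\le w^*(A)-y(A)\le x_j$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:nucleolus}
Let $n\ge500$, and let $S_0$ be any coalition with $7n/8\le|S_0|<n$. There are two positive games that agree on every coalition except $S_0$ and whose nucleoli are at distance at least $\Delta/12$, where $\Delta>0$. Consequently, for $0<\eps<1/12$, both $\kappa(\eta,P^n,\eps)$ and $\kappa(\eta,M_k^n,\eps)$ are $2^{\Theta(n)}$ for every $k\ge2$.
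\end{theorem}
\begin{proof}
The two values at $S_0$ differ by very little. We arrange the players of $S_0$ in groups, each of which at least doubles the effect of this difference.

Put $V_0=N\setminus S_0$ and $r=|V_0|$. Choose $o\in S_0$, and split $S_0\setminus o$ into $b=\lfloor(n-r-1)/6\rfloor$ groups $V_1,\dots,V_b$ of sizes $n_t\ge6$. Note that $b-r\ge n/48-1\ge\log n$. The games $w^+$ and $w^-$ are obtained by adding up the following dividends:
\begin{itemize}
\item $2^{1-r}$ on $S_0\cup X$, for every $X\subseteq V_0$ of even size in $w^+$ and of odd size in $w^-$;
\item $r+1$ on $N$;
\item $a_t$ on $\{i,o\}\cup V_{t+1}\cup\dots\cup V_b$, for every $1\le t\le b$ and $i\in V_t$.
\end{itemize}
The numbers $a_t>0$ are common to both games and are chosen below. The dividends of the first kind sum to $1$. An alternating sum over the subsets of a nonempty set vanishes, so the games differ only at $S_0$. All singleton values are zero.

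Put $\theta^+=2^{1-r}$ and $\theta^-=0$. Define
\[
\lambda_0^\pm=\frac{r+2-\theta^\pm}{r+1},\qquad
F_0^\pm=r+2-r\lambda_0^\pm=\lambda_0^\pm+\theta^\pm,
\]
and for $t\ge1$,
\[
a_t=\max\{F_{t-1}^+,F_{t-1}^-\},\qquad
\lambda_t^\pm=\frac{a_t+F_{t-1}^\pm}2,\qquad
F_t^\pm=F_{t-1}^\pm+n_t(a_t-\lambda_t^\pm).
\]

We claim that the nucleolus of $w^\pm$ pays $\lambda_t^\pm$ to each member of $V_t$. Fix a sign and omit it. We have $1\le\lambda_0\le F_0\le\lambda_1\le F_1\le\cdots$. Let $x$ be the claimed vector, and note that $w^*(A)$ is the total dividend of the coalitions that meet $A$. For $A=V_0$, we get $w^*(A)-x(A)=\lambda_0$. For a nonempty proper subset $A$ of $V_0$, we have $w^*(A)\ge w^*(V_0)-1$, and so $w^*(A)-x(A)\ge2\lambda_0-1\ge\lambda_0$.

Now let $A\subseteq N\setminus o$, let $V_t$ with $t\ge1$ be the last group that $A$ meets, and put $s=|A\cap V_t|$. Then $w^*(A)=r+2+\sum_{1\le u<t}n_ua_u+sa_t$. Therefore
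\[
w^*(A)-x(A)\ge F_{t-1}+s(a_t-\lambda_t)\ge\lambda_t,
\]
with equality when $A$ consists of all earlier groups and any one member of $V_t$. As $\lambda_t$ is non-decreasing in $t$, the vector $x$ satisfies \eqref{eq:veto}. Lemma~\ref{lem:veto} proves the claim.

Let $\gamma_t=|F_t^+-F_t^-|$. Then $\gamma_0=\frac r{r+1}2^{1-r}\ge2^{-r}$. At step $t$, the larger of the two numbers $F^\pm_{t-1}$ stays equal to $a_t$, and the smaller becomes $a_t+(n_t/2-1)\gamma_{t-1}$. Thus $\gamma_t\ge2\gamma_{t-1}$ and $a_{t+1}=a_t+\gamma_t$. Since $a_1\le3$, it follows that $a_t\le3+2\gamma_{t-1}$. Put
\[
\Gamma=\sum_{t=1}^bn_t\gamma_{t-1}\ge6\cdot2^{b-1-r}\ge3n.
\]
Then $\Delta=r+2+\sum_tn_ta_t\le3n+2\Gamma\le3\Gamma$. As $|\lambda_t^+-\lambda_t^-|=\gamma_{t-1}/2$, the nucleoli are at distance at least $\Gamma/4\ge\Delta/12$.

A family with error below $1/12$ must therefore contain all coalitions of size at least $7n/8$. There are at least $2^{\lfloor n/8\rfloor}$ of them, and $2^n$ values always suffice.
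\end{proof}

\subsection{The core and the Weber set}
We first record a standard consequence of convexity.

\begin{lemma}\label{lem:core}
For convex games $w_1,w_2$ with $w_1(N)=w_2(N)$,
\[
\max_{x\in\Core(w_2)}\dist(x,\Core(w_1))=\max_{S\subseteq N}\bigl(w_1(S)-w_2(S)\bigr).
\]
\end{lemma}
\begin{proof}
Given $S$, some marginal vector $x$ of $w_2$ has $x(S)=w_2(S)$, while every $y\in\Core(w_1)$ has $y(S)\ge w_1(S)$. So the left side is at least the right side.

Conversely, fix $x\in\Core(w_2)$ and $z\in[0,1]^N$, and put $S_t=\{i\mid z_i>t\}$. Let $y$ be a marginal vector of $w_1$ for an ordering by non-increasing $z_i$. Then
\[
z\cdot(y-x)=\int_0^1\bigl(w_1(S_t)-x(S_t)\bigr)\,dt\le\max_S\bigl(w_1(S)-w_2(S)\bigr).
\]
Equation~\eqref{eq:dist} and the minimax theorem complete the proof.
\end{proof}

Thus $\err(\Core,M_k^n,\K)$ is the largest difference between the values of two normalised $k$-monotone games that agree on $\K$. Besides arbitrary families, we consider
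\[
\K_d=\K_{\min}\cup\{S\subseteq N\mid|S|\ge n-d\}.
\]

\begin{theorem}\label{thm:core}
Let $2\le k\le\infty$ and $0<\eps\le1/4$. Put $L=\log(1/\eps)$ and
\[
\Lambda=\min\bigl\{n,\ \sqrt{nL}+nL/k\bigr\}.
\]
\begin{enumerate}
\item The least $d$ with $\err(\Core,M_k^n,\K_d)\le\eps$ is $\Theta(\Lambda)$.
\item We have $\Omega(\Lambda)\le\log\kappa(\Core,M_k^n,\eps)\le2^{O(\log^*n)}\Lambda$.
\item There is an absolute constant $c$ such that $\log\kappa(\Core,M_k^n,\eps)=\Theta(\Lambda)$ whenever $k\le\sqrt{nL}/\log n$ or $k\ge c\sqrt{nL}\log n$. In particular, $\log\kappa(\Core,P^n,\eps)=\Theta(\min\{n,\sqrt{nL}\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Let $R\subseteq N$ have $\lfloor n/2\rfloor$ elements. Lemma~\ref{lem:pairs} gives $g_1,g_2\in\G_k(R)$ that differ by more than $\eps$ at $R$ and agree on all sets of size at most $d_0=\Omega(\Lambda)$. Define
\[
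w_i(N\setminus A)=\begin{cases}g_i(A)&\text{if }A\subseteq R,\\0&\text{otherwise.}\end{cases}
\]
For $u\notin R$, the operator $D_u$ leaves this function of $A$ unchanged, so the function is $k$-decreasing. Since $|N\setminus R|\ge2$, both games are normalised and $k$-monotone. They agree on $\K_d$ for $d\le d_0$, which proves the lower bound in part 1.

Now let $\K$ be any family with $|\K|\le2^{d_0}$, and choose $R$ uniformly at random. A fixed set $A$ lies in $R$ with probability at most $2^{-|A|}$. Hence, for some $R$, no $S\in\K$ satisfies both $N\setminus S\subseteq R$ and $|N\setminus S|>d_0$. For this $R$, the games $w_1,w_2$ agree on $\K$. This proves the lower bounds in parts 2 and 3.

\emph{Upper bound in part 1.} Put $\ell=\lceil L\rceil$ and $m=\lfloor\min\{k/(3\ell),\sqrt{n/\ell}\}\rfloor$. The choice $d=n$ always works, and if $m=0$, then $\Lambda=\Omega(n)$. If $m\ge1$, take $d=\lceil2000(\ell m+n/m)\rceil=O(\sqrt{nL}+nL/k)$. Let $w_1,w_2$ be normalised $k$-monotone games that agree on $\K_d$. For each $U\subseteq N$, apply Lemma~\ref{lem:extrapolate} to the functions $A\mapsto w_i(N\setminus A)$ on $2^U$. It shows that the games differ by at most $\eps$ at $N\setminus U$.

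\emph{Upper bounds in parts 2 and 3.} Taking complements and adding $\K_{\min}$, we get
\[
\kappa(\Core,M_k^n,\eps)\le2^{\mu_k(n,\lceil L\rceil)}+n+2.
\]
As $\Lambda\ge\sqrt n$ and $\mu_k(n,\lceil L\rceil)\le n$, it suffices to compare $\mu_k(r,\ell)$ with $B(r,\ell)=\sqrt{r\ell}+r\ell/k$, starting from $(r,\ell)=(n,\lceil L\rceil)$.

Write $\rho=r/\ell$. If $\rho\le2^{10}$ or $k<3\ell$, then $\mu_k(r,\ell)\le r=O(B(r,\ell))$ and we stop. Otherwise apply Lemma~\ref{lem:families}.3 with
\[
m=\Bigl\lfloor\min\Bigl\{\frac k{3\ell},\frac{\sqrt\rho}{\log\rho}\Bigr\}\Bigr\rfloor\ge1.
\]
This gives
\[
\mu_k(r,\ell)\le O(\sqrt{r\ell})+\mu_k(r',\ell'),\qquad r'=8000r/m,\quad\ell'=8000\ell m,
\]
and $B(r',\ell')\le8000^2B(r,\ell)$. There are three cases.
\begin{itemize}
\item[(a)] The first term attains the minimum. Then $r'=O(r\ell/k)$, and we stop by Lemma~\ref{lem:families}.1.
\item[(b)] The second term attains it, so that $r'=O(\sqrt{r\ell}\log\rho)$, and moreover $k\ge r'$. Then $\mu_k(r',\ell')=O(\sqrt{r\ell})$ by Lemma~\ref{lem:families}.2, and we stop.
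\item[(c)] The second term attains it and $k<r'$. Then $r'/\ell'=\rho/m^2\le4\log^2\rho$, and we repeat the argument for $(r',\ell')$.
\end{itemize}
The process stops after $O(\log^*n)$ steps, and each step multiplies $B$ by at most a constant. This proves part 2. Under either hypothesis of part 3, case (c) does not occur at the first step, so the total loss is a constant. Positive games are the case $k=\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have quantified the trade-off between the known coalitions, the class of the game and the strength of the weak solution. For a fixed error below $1/12$, higher monotonicity has a different effect on each solution concept. A bounded order already gives a polynomial bound for the Shapley value. The exponent for the core falls in proportion to $1/k$ until $k$ is near $\sqrt n$. The nucleolus needs $2^{\Theta(n)}$ values throughout.

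Our arguments leave two questions. The first is whether the factor $2^{O(\log^*n)}$ can be removed when $k$ is close to $\sqrt{n\log(1/\eps)}$. The second is whether the order $k\ge c\log(1/\eps)$ in Theorem~\ref{thm:shapley} is needed for a polynomial bound.

Finally, our lower bounds concern families fixed before the values are seen. This restriction matters: the nucleolus of a convex game can be computed in polynomial time from adaptively chosen values~\cite{FKK}. Theorem~\ref{thm:nucleolus} thus gives an exponential separation between these two ways of collecting values, already for positive games.

\end{document}
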